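# Locating the Maximum of a Non-Gaussian Autoregression by Sequential Search

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Let $X_i=aX_{i-1}+\xi_i$ be stationary, where $0<a<1$ and the innovations $\xi_i$ are i.i.d. with finite positive variance. For Gaussian innovations, Hajek showed that finding the maximum of $X_1,\dots,X_N$ with probability $r$ costs about $rN\log(1/a)/\log\log N$ sequential observations. We ask how this cost depends on the innovation law. If the innovations have hazard rate $x^{p-1+o(1)}$, the cost is unchanged, constant included, for every $p\ge1$, and it is multiplied by $p$ for $0<p<1$. For an arbitrary law, the Gaussian budget suffices for all $N$ outside a set of logarithmic density zero, and this exception cannot be removed. We also find the cost for every log-concave density. In that class, to first order, no law is more expensive than the Gaussian and none is cheaper than the uniform.**

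## I. Introduction

Fix $0<a<1$ and put $\alpha=-\log a$. Let $(\xi_i:i\in\mathbb Z)$ be independent copies of a random variable $\xi$ with mean zero and variance $1-a^2$, and set
$$X_i=\sum_{j\ge0}a^j\xi_{i-j}.$$
Whatever the law of $\xi$, we have $EX_i=0$ and $EX_iX_j=a^{|i-j|}$. Any law with finite positive variance can be normalized in this way without changing the problem below.

Let $X^*$ be the largest of $X_1,\dots,X_N$ and let $i^*$ be its place. A strategy observes $X$ at up to $M$ places in $\{1,\dots,N\}$, choosing each in the light of the values already seen. It succeeds (event $S$) if it observes $i^*$. Let $P_N(M)$ be the supremum of $P[S]$ over strategies. Allowing randomization does not change $P_N(M)$.

We say that the law of $\xi$ has *width* $w_N$ if
$$\sup_M\big|P_N(M)-\min(1,Mw_N/N)\big|\to0\qquad\text{as }N\to\infty .$$
In that case success probability $r\in(0,1)$ costs $(1+o(1))rN/w_N$ observations. Hajek's theorem [1] says that the Gaussian law has width
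$$h_N=\frac{\log\log N}{\alpha}.$$

Which sequences with this covariance are hardest to search, and how much of Hajek's formula is due to Gaussianity? His $\log\log N$ comes from the height $\sqrt{2\log N}$ of a Gaussian maximum, so one might expect the constant to change with the tail of $\xi$. Over a wide range of tails it does not.

*Theorem 1:* Suppose that $\xi$ is unbounded above and has a density $f$ such that, for some $p>0$,
$$f(x)/P[\xi>x]=x^{p-1+o(1)}\qquad\text{as }x\to\infty .$$
Then its law has width $h_N/\min(p,1)$.

Thus Hajek's theorem holds word for word for Laplace, logistic and gamma innovations, for finite Gaussian mixtures, and for densities proportional to $\exp(-c|x|^p)$ with $p\ge1$.

Here is the informal reason. The search must hit the stretch around $i^*$ on which $X$ is unusually high. For $p\ge1$ the maximum is about $(\log N)^{1/p}$, so the descent from it lasts $h_N/p$ steps. A lighter tail gives a lower peak, but more innovations must cooperate to build it, and the ascent lasts $(1-1/p)h_N$ steps. The total does not depend on $p$.

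The next theorem makes no assumption on the regularity of the tail. A set of positive integers has logarithmic density one if the sum of $1/N$ over the omitted $N\le n$ is $o(\log n)$.

*Theorem 2:*

a) For every law of $\xi$ there is a set $\mathcal N$ of logarithmic density one such that
$$\liminf_{N\to\infty,\ N\in\mathcal N}P_N(\lfloor rN/h_N\rfloor)\ge r\qquad\text{for all }0<r<1 .$$
This is achieved by one randomized two-phase strategy, which does not depend on the law and only compares observed values.

b) If $\xi$ has a density, is unbounded above, and satisfies $Ee^{\sigma\xi}<\infty$ for some $\sigma>0$, then its law has width $h_N$ along some infinite set of $N$.

c) For any sequence $\omega_N\to\infty$ there is a law with a density and sub-Gaussian tails for which $\liminf_N P_N(\lfloor N/\omega_N\rfloor)=0$.

So the Gaussian law is a worst case at almost all $N$. By b), no light-tailed density that is unbounded above is easier at every large $N$. By c), the exceptional set in a) is needed. For log-concave densities there is no exceptional set, and the width has a formula.

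*Theorem 3:* Suppose that $\xi$ has a log-concave density. Let $g$ be the density of $X_0$, and define $b_N$ and $a_N$ by $P[X_0>b_N]=1/N$ and $a_N=Ng(b_N)$. Then the law has width
$$w_N=\frac{\log(a_Nb_N)}{\alpha},$$
and
$$h_N-O(1)\le w_N\le(1+o(1))\sqrt{2\log N/\alpha}.$$
To first order, the Gaussian law attains the lower bound and the uniform law attains the upper bound.

The numbers $a_N,b_N$ are the usual normalizing constants for the maximum. Thus $w_N$ is the number of digits, in base $1/a$, to which $X^*$ can be predicted. For $a=0.5$ and $N=10^{444}$, the example in [1], the leading terms give width 10 for Gaussian innovations and 54 for uniform ones.

The closest earlier work is [1], which suggests that similar but possibly less sharp results hold for other processes. We know of no later result on this search problem for non-Gaussian autoregressions. Sequential search for the maximum has been studied for the simple random walk [2], [3] and for Brownian motion [4].

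Extremes of non-Gaussian moving averages are treated by Rootzén [5] for tails like $\exp(-x^p)$, by Klüppelberg and Lindner [6] for other light tails, and by Davis and Resnick [7] near a finite endpoint. The dependence of the shape of a high peak on $p$, used in the informal explanation above, is described in [5]. Our proofs do not use these limit theorems, since the laws in Theorem 2 need not obey any.

The strategy in Section III is a small modification of Hajek's. His converse rests on the normal comparison lemma, and Section IV replaces it by a coupling and counting argument. The growth arguments for Theorem 2 a), b) follow the idea of Borel's lemma on monotone functions, as used in Wiman–Valiron theory [8].

Some restriction, such as a density, is needed for any converse. If $\xi$ takes two values and $a<1/2$, then $X_N$ determines the whole past, and two observations suffice. We leave open whether Theorem 2 a) extends to autoregressions of higher order, with $a$ the largest modulus of a characteristic root.

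## II. Two Estimates

Limits are taken as $N\to\infty$, possibly along a subsequence. Levels and window lengths depend on $N$. Positive constants $c,C$ do not, and they may change from line to line. Write $m=\lceil\log^3N\rceil$ and $Q(x)=P[X_0>x]$. Let $\pi$ be the law of $X_0$ and let $x_+\le\infty$ be the right endpoint of its support. Note that $Q(0)>0$.

Put $T_k=\sum_{0\le j<k}a^j\xi_{-j}$. Then $X_0=T_k+a^kX_{-k}$ with independent summands, so for all real $v,y$,
$$P[T_k>v]\,Q(y)\le Q(v+a^ky).\tag{2.1}$$

*Lemma 1:* If $I$ is an interval of length at most $a^n$, then $P[X_0\in I]\le Ce^{-c\sqrt n}$. Moreover, let $\tilde X_n=X_n+a^n(\tilde X_0-X_0)$, where $\tilde X_0$ has law $\pi$ and is independent of $X$. Then for every $z$,
$$P[X_n>z\ge\tilde X_n]\le Ce^{-c\sqrt n}.\tag{2.2}$$

*Proof:* Since $\xi$ is not constant, there are $d>0$ and $\beta<1$ such that $\xi$ falls in any interval of length $d$ with probability at most $\beta$. Let $\nu=\lfloor\sqrt n\rfloor$ and $R=da^{-\nu}/4$. We may assume that $a^\nu\le d/2$.

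Suppose that $X_0\in I$ and $|X_{-j\nu}|\le R$ for $1\le j\le\nu$. Then each $T_{j\nu}$ lies in a fixed interval of length at most $a^n+2Ra^{j\nu}\le da^{(j-1)\nu}$. The sum $T_{j\nu}$ contains the term $a^{(j-1)\nu}\xi_{-(j-1)\nu}$, which does not occur in $T_\nu,\dots,T_{(j-1)\nu}$. So each successive constraint has conditional probability at most $\beta$. With Chebyshev's inequality this gives $P[X_0\in I]\le\beta^\nu+\nu/R^2$, which proves the first claim.

The event in (2.2) implies that $|X_0-\tilde X_0|>a^{-n/2}$ or $z<X_n\le z+a^{n/2}$. Apply Chebyshev's inequality and the first claim. $\square$

In particular $Q$ is continuous. Since $X_j-a^jX_0$ is independent of $X_0$ for $j\ge1$, there are almost surely no ties, and $i^*$ is well defined. For $t>0$ let $b(t)$ be the least solution of $Q(b)=e^{-t}$.

*Lemma 2:* Let $\lambda=NQ(u)$ lie in $[1,\sqrt N]$, and put $\kappa=\sum_{j=1}^mP[X_j>u\mid X_0>u]$.

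a) For large $N$, $P[X^*\le u]\le(2+2\kappa)/\lambda$.

b) If $mQ(2u)\le Q(u)$, then $\kappa=O(1)$.

c) We have $\kappa\to0$ if $\xi$ has a density and
$$mQ((1+\epsilon)u)/Q(u)\to0\qquad\text{for every }\epsilon>0.\tag{2.3}$$

*Proof:* Since $\tilde X_j$ is independent of $X_0$, (2.2) bounds the covariance of the indicators of $\{X_0>u\}$ and $\{X_j>u\}$ from above by $Ce^{-c\sqrt j}$. Use this for $j>m$. The number of $i\le N$ with $X_i>u$ then has mean $\lambda$ and variance at most $\lambda(1+2\kappa)+o(1)$. Chebyshev's inequality gives a).

For large $N$ we have $u>0$. For $0<\epsilon\le1$,
$$P[X_j>u\mid X_0>u]\le\frac{Q((1+\epsilon)u)}{Q(u)}+P[T_j>u-(1+\epsilon)a^ju].\tag{2.4}$$
By (2.1) the last term is at most $Q(u-2a^ju)/Q(0)$, and this is at most $C(Q(u)+j^{-2})$. To see the second bound, we may assume $a^j\le1/4$. Then use Chebyshev's inequality if $u\ge j$ and Lemma 1 if $u<j$. Since $mQ(u)\to0$, summing (2.4) with $\epsilon=1$ proves b).

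For c), note that $u\to x_+$, and that $T_j$ has no atoms and has right endpoint $(1-a^j)x_+$. For fixed $j$, the last term of (2.4) therefore vanishes when we let $N\to\infty$ and then $\epsilon\to0$. The terms with $j>J$ contribute at most $C/J+o(1)$ in total. $\square$

## III. The Positive Half

The *two-phase strategy with spacing $D$* is as follows. The points $1,1+D,1+2D,\dots$ and $N$ cut $[1,N]$ into $n=\lceil(N-1)/D\rceil$ cells. Choose uniformly at random a cyclic run of
$$n'=\min\big(n,\ \lfloor(1-D^{-1/2})M\rfloor-2\big)$$
consecutive cells. In the first phase, observe the endpoints of the chosen cells. In the second phase, rank these cells by their larger endpoint value, and observe them in full, highest first, until the budget is spent.

*Lemma 3:* Let $\lambda=NQ(u)$ lie in $[1,\sqrt N]$, let $0<s\le\infty$, and let $D\to\infty$ with $D\le\log N$. Suppose that
$$D^3NQ(u+s)\to0,\qquad \alpha D+3\sqrt D\le\log^+(u/\lambda)+\log^+(1/s).\tag{3.1}$$
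Then, uniformly in $M$, the strategy achieves
$$P[S]\ge\min(1,MD/N)-P[X^*\le u]-o(1).$$

*Proof:* The claim is empty for $M\le\sqrt N$, so assume $M>\sqrt N$. Choose $\gamma$ with $Q(\gamma)=D^{-2}$ and put $\eta=e^{-\sqrt D}$. For large $N$ we have $\gamma\le D$ and $\gamma<u$. Lemma 1 also gives $Q(\gamma+\eta)\ge D^{-2}/2$.

By (3.1) there are integers $k,l\ge0$ with $k+l=D$ such that
$$a^j\eta\ge s\quad(1\le j\le k),\qquad a^ju\ge\lambda e^{\sqrt D}\quad(1\le j\le l).$$
For $1\le j\le k$, (2.1) gives
$$P[X_0>u,\ X_{-j}\le\gamma]\le P[T_j>u-a^j\gamma]\le\frac{Q(u+a^j\eta)}{Q(\gamma+\eta)}\le2D^2Q(u+s).$$
For $1\le j\le l$, Chebyshev's inequality gives
$$P[X_0>u,\ X_j\le\gamma]\le Q(u)P[T_j\le\gamma-a^ju]\le4Q(u)\lambda^{-2}e^{-2\sqrt D}.$$
Sum these bounds over $j$ and over the $N$ places. With probability $1-o(1)$, every $i\le N$ with $X_i>u$ has $X>\gamma$ throughout $[i-k,i+l]$. In that case, if $X^*>u$, any cell containing $i^*$ has an endpoint with value above $\gamma$.

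The place $i^*$ lies in a chosen cell with probability at least $n'/n\ge\min(1,MD/N)-o(1)$. At least $M/\sqrt D$ observations remain after the first phase. The expected cost of filling in all chosen cells that have an endpoint above $\gamma$ is at most $2n'DQ(\gamma)\le2M/D$. By Markov's inequality, all of them are filled in with probability at least $1-2/\sqrt D$. $\square$

## IV. The Negative Half

We now show that no strategy does better than the length of the peak allows. Consider a block around $i$ that extends beyond both the ascent and the descent of a possible peak at $i$. The values outside the block say almost nothing about whether the peak is there. A strategy must therefore enter the block without guidance, and each observation enters only a limited number of blocks.

*Lemma 4:* Let $\xi$ have a density $f$. Suppose that $NQ(u)\to\lambda\in(1,\infty)$ and that (2.3) holds. Let $k,l$ be positive integers such that $a^lu$ is bounded and
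$$\lim_{y\uparrow x_+}\limsup_N P[X_{-k}>y\mid X_0>u]=0.\tag{4.1}$$
If $W\le m$ and $W-k-l\to\infty$, then uniformly in $M$,
$$P_N(M)\le MW/N+2/\lambda+o(1).$$

A sufficient condition for (4.1) is that, for a function $H$ not depending on $N$,
$$Q(u-a^ky)\le H(y)Q(u)\quad(y\ge0),\qquad E[H(X_0);X_0>0]<\infty.\tag{4.2}$$
Indeed, conditioning on $X_{-k}$ and using (2.1) bounds the probability in (4.1) by $E[H(X_0);X_0>y]/Q(0)$ for $y>0$.

Put $n=\lfloor(W-k-l)/2\rfloor$, $K=k+n$ and $L=l+n$.

*Lemma 5:* Under the assumptions of Lemma 4,
$$E\sup_{v\ge u}\big|P[X_0>v\mid X_{-K},X_L]-Q(v)\big|=o(1/N).$$

*Proof:* We first fix $v\ge u$ and obtain bounds that are uniform in $v$.

Form $\tilde X$ by replacing $X_{-K}$ with an independent copy and keeping the later innovations. Then $\tilde X_0$ has law $\pi$ and is independent of $X_{-K}$, so
$$E\big|P[X_0>v\mid X_{-K}]-Q(v)\big|\le2P[X_0>v\ge\tilde X_0].$$
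Fix $y<x_+$. If $X_0>v\ge\tilde X_0$ and $X_{-k}\le y$, then
$$T_k>u-a^ky\qquad\text{and}\qquad X_{-k}>a^{-k}(v-T_k)\ge\tilde X_{-k}.$$
The pair $(X_{-k},\tilde X_{-k})$ is independent of $T_k$. Hence (2.1) and (2.2) give
$$P[X_0>v\ge\tilde X_0]\le P[X_0>u,\ X_{-k}>y]+\frac{Q(u)}{Q(y)}\,Ce^{-c\sqrt n}.$$
Let $N\to\infty$ and then $y\uparrow x_+$. By (4.1),
$$E\big|P[X_0>v\mid X_{-K}]-Q(v)\big|=o(1/N).\tag{4.3}$$

Next put $\tau(x)=\int|f(z+x)-f(z)|\,dz$. This function is bounded and continuous, and $\tau(0)=0$. By conditioning on all innovations but the last, we see that the law of $X_L$ given $X_0=x$ is within $E\tau(a^L(x-X_0))$ of $\pi$ in total variation norm. This tends to zero uniformly over $u<x\le2u$, because $a^Lu\to0$. Also $Q(2u)=o(1/N)$ by (2.3).

By the Markov property and (4.3), the measure $P[X_0>v,\ (X_{-K},X_L)\in\cdot\,]$ is therefore within $o(1/N)$ of $Q(v)\,\pi\otimes\pi$. The same bound with $\tau$ shows that the law of $(X_{-K},X_L)$ is within $o(1)$ of $\pi\otimes\pi$. Together these give
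$$E\big|P[X_0>v\mid X_{-K},X_L]-Q(v)\big|=o(1/N).$$

To bring the supremum inside the expectation, apply this at levels $v_j\ge u$ with $Q(v_j)=(1-j/J)Q(u)$, $0\le j<J$, where $v_0=u$. By monotonicity in $v$, the supremum exceeds the maximum over these levels by at most $Q(u)/J$. Let $J\to\infty$. $\square$

*Proof of Lemma 4:* Fix a deterministic strategy. We may assume that $MW\le N$. For $1\le i\le N$ let
$$B_i=\{j:\ i-K<j<i+L\},\qquad\mathcal G_i=\sigma(X_j:\ j\in\mathbb Z\setminus B_i).$$
Let $Y_i$ be the maximum of $u$ and the values $X_j$ with $j\in[1,N]\setminus B_i$. Let $A_i$ be the event that some place in $B_i$ is observed.

Until the strategy first enters $B_i$, it sees only values outside $B_i$. Hence $A_i\in\mathcal G_i$. Each place belongs to at most $W$ of the blocks, so at most $MW$ of the events $A_i$ occur.

By the Markov property, the law of $X_i$ given $\mathcal G_i$ depends only on $X_{i-K}$ and $X_{i+L}$. Lemma 5 gives
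$$\sum_iE\big|P[X_i>Y_i\mid\mathcal G_i]-Q(Y_i)\big|=o(1).$$
Put $Z=Q(\max(u,X^*))$. Then $Q(Y_i)=Z$ unless $i^*\in B_i$. This happens for at most $W$ indices $i$, each contributing an error of at most $Q(u)$. Since $WQ(u)\to0$,
$$\sum_iE\big|P[X_i>Y_i\mid\mathcal G_i]-Z\big|=o(1).\tag{4.4}$$

We use (4.4) twice. First,
$$P[S,\ X^*>u]\le\sum_iP[A_i,\ X_i>Y_i]=E\Big[Z\sum_i1_{A_i}\Big]+o(1)\le MW\,EZ+o(1).$$
Second, if $X_i>Y_i$ and $i\ne i^*$, then another place in $B_i$ also has a value above $u$. So
$$N\,EZ=\sum_iP[X_i>Y_i]+o(1)\le1+2NQ(u)\kappa+o(1).$$
By Lemma 2, $\kappa\to0$ and $P[X^*\le u]\le2/\lambda+o(1)$. The lemma follows. $\square$

## V. Regular Innovations

*Proof of Theorem 1:* Put $q=\min(p,1)$, $G(x)=P[\xi>x]$ and $\rho=f/G$. Integrating $\rho$ gives $-\log G(x)=x^{p+o(1)}$. With $c_0=1-\sqrt a$,
$$\{X_0>x\}\subset\bigcup_{j\ge0}\{\xi_{-j}>c_0a^{-j/2}x\}.\tag{5.1}$$
Since also $Q(x)\ge Q(0)G(x)$, we get $-\log Q(x)=x^{p+o(1)}$. Fix $\lambda>1$ and $0<\delta<p/4$, and let $u=b(\log(N/\lambda))$. Then $\log u\sim\alpha h_N/p$.

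We first show that $Q$ falls quickly above $u$. Put $s=u^{1-p+3\delta}=o(u)$ and $J=\lfloor\delta\log u/\alpha\rfloor$. By (5.1), outside an event of probability at most $Q(u)^2$, the inequality $X_0>u+s$ forces
$$c_0u<\xi_{-j}\le u^{1+\delta}\qquad\text{for some }j\le J.$$
Fix such a $j$ and condition on the other innovations. The event that $X_0>u+s$ and $c_0u<\xi_{-j}\le u^{1+\delta}$ is either empty or of the form $\{z<\xi_{-j}\le u^{1+\delta}\}$ with $z\ge c_0u$. In the second case $\xi_{-j}>z-s$ implies $X_0>u$. On $[z-s,z]$ we have $\rho\ge u^{p-1-2\delta}$, so $G(z)\le\exp(-u^\delta)G(z-s)$. Hence
$$Q(u+s)/Q(u)\le(J+1)\exp(-u^\delta)+Q(u).$$

This is smaller than any power of $1/\log N$. So (2.3) holds, and $P[X^*\le u]\le2/\lambda+o(1)$ by Lemma 2. Also
$$\log^+(u/\lambda)+\log^+(1/s)\ge(\max(p,1)-3\delta)\log u-O(1).$$
Thus Lemma 3 applies with $D=\lfloor(1/q-4\delta/p)h_N\rfloor$.

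We next show that $Q$ does not rise too quickly below $u$. For a constant $x_0$ and $x_0\le x\le u$ we have $\rho(x)\le u^{p-q+\delta}x^{q-1}$. Since $x^q$ is subadditive, for all $x\le u$ and $d\ge0$,
$$G(x-d)\le C\exp(u^{p-q+\delta}d^q/q)\,G(x).$$
Now $Q(u-d)=EG(u-d-aX_{-1})$. By monotonicity, conditioning on $X_{-1}>0$ can only increase this expectation. It follows that
$$Q(u-d)\le C\exp(u^{p-q+\delta}d^q/q)\,Q(u).$$

Take $k=\lceil(p-q+2\delta)\log u/(q\alpha)\rceil$. Then $Q(u-a^ky)\le C\exp(u^{-\delta}y^q/q)Q(u)$. Put $q'=q(1-\delta/(2p))$. For $0\le y\le u^{2p/q}$ we have $u^{-\delta}y^q\le y^{q'}$. For larger $y$ we have $1/Q(u)\le\exp(y^{q'})$. Since $q'<p$, (4.2) holds with $H(y)=C\exp(y^{q'}/q)$.

With $l=\lceil\log u/\alpha\rceil$ we have $k+l\sim(1+2\delta/p)h_N/q$. So Lemma 4 applies with $W=(1+3\delta/p)h_N/q$. Letting $\delta\to0$ and $\lambda\to\infty$ completes the proof. $\square$

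The two halves also meet at any level where $-\log Q$ has a supporting line.

*Lemma 6:* Let $\xi$ have a density, with $Ee^{\sigma\xi}<\infty$ for some $\sigma>0$. Suppose that $NQ(u)\to\lambda\in(1,\infty)$, and that $\theta=\theta_N>0$ satisfies
$$Q(u+s)\le e^{-\theta s}Q(u)\qquad\text{for all real }s.\tag{5.2}$$
Put $w=\log(\theta u)/\alpha$. Then $w\ge h_N-o(1)$. If also $w\le\log N$, then
$$\limsup_N\ \sup_M\big|P_N(M)-\min(1,Mw/N)\big|\le2/\lambda .$$

*Proof:* Jensen's inequality gives $Ee^{\sigma X_0}\le(Ee^{\sigma\xi})^{1/(1-a)}$, so $u=O(\log N)$. Taking $s=-u$ in (5.2) gives $\theta u\ge\log N-O(1)$. This proves the first claim and shows that $\theta$, like $u$, is bounded away from zero. Taking $s=\epsilon u$ then gives (2.3).

Apply Lemmas 2 and 3 with $s=w/\theta$ and $D=\lfloor w-w^{2/3}\rfloor$. Condition (3.1) holds because $NQ(u+s)=O(e^{-w})$ and the sum of logarithms in (3.1) is at least $\alpha w-O(\log w)$.

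For the converse, let $k,l$ be the least positive integers with $a^k\theta\le\sigma$ and $a^lu\le1$. Then $k+l=w+O(1)$, and (4.2) holds with $H(y)=e^{\sigma y}$. Apply Lemma 4 with $W=w+\sqrt w$. $\square$

*Proof of Theorem 3:* We use the following standard facts [9]. Log-concavity is preserved by convolution and by nondegenerate weak limits. A log-concave density is bounded and unimodal, has an exponential moment, and has a log-concave tail function. Thus $g$ and $Q$ are log-concave. Being a convolution with the bounded density $f$, the density $g$ is continuous, and so it is nonincreasing near $x_+$.

Fix $\lambda>1$. Let $u=b(\log(N/\lambda))$ and $\theta=g(u)/Q(u)$. Then (5.2) holds. Since $g/Q$ is nondecreasing and $g(b_N)\le g(u)$,
$$\theta\le a_N\le\lambda\theta,\qquad u\le b_N\le u+\theta^{-1}\log\lambda .$$
Hence the number $w$ in Lemma 6 equals $w_N+O(1)$. Once we prove the upper bound on $w_N$, Lemma 6 with $\lambda\to\infty$ gives both the width and the lower bound.

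For the upper bound, let $n=\lfloor\log\theta/\alpha\rfloor$, so that $w\le n+h_N+O(1)$. We may assume that $n\to\infty$. Put $d=\theta^{-1}\log2n$ and $\Delta\phi(x)=\phi(x)-\phi(x+d)$. By (5.2),
$$\Delta^nQ(u)\ge Q(u)\big[2-(1+e^{-\theta d})^n\big]\ge Q(u)/3 .$$
On the other hand, $Q$ is the convolution of the densities $f_j$ of $a^j\xi$, $0\le j<n$, with a tail function. We place one difference on each factor, as in the classical estimates for iterated convolutions [10, Sec. 1.3]. Since $f$ is bounded and unimodal, $\|\Delta f_j\|_1\le Cda^{-j}$. Using $d\le a^n\log2n$, we get
$$\lambda/N=Q(u)\le3(C\log2n)^na^{n(n+1)/2}.$$
Therefore $n\le(1+o(1))\sqrt{2\log N/\alpha}$, as required.

For the Gaussian law, $a_Nb_N\sim2\log N$. For the uniform law, let $n$ be the largest integer with $a^{n(n+1)/2}\ge1/N$. With probability $a^{n(n+1)/2}$, each $\xi_{-j}$ with $j<n$ lies in the top fraction $a^{n-j}$ of its range, and then $x_+-X_0\le Cna^n$. Hence $x_+-b_N\le Cna^n$. Also $1/N=Q(b_N)\le g(b_N)(x_+-b_N)$, so $a_N\ge ca^{-n}/n$. Thus $w_N\ge n-O(\log n)$, and $n\sim\sqrt{2\log N/\alpha}$. $\square$

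## VI. Arbitrary Innovations

*Proof of Theorem 2 a):* We use the two-phase strategy with $D=\lfloor h_N-h_N^{2/3}\rfloor$. Write $t=\log N$ and $z=\log t=\alpha h_N$. Let $\mathcal N$ consist of the large $N$ that satisfy at least one of
$$\text{(i)}\quad b(t-z^2)\ge t^5,\qquad\qquad\text{(ii)}\quad b(t+z^2)\le(1+z^5/t)\,b(t-z^2).$$

In case (i), take $u=b(t-4z)$ and $s=\infty$, so that $\lambda=t^4$. Since $\kappa\le m$, Lemma 2 a) gives $P[X^*\le u]\to0$. Also $\log(u/\lambda)\ge z$, so (3.1) holds.

In case (ii), take $u=b(t-\log z)$ and $s=uz^5/t$, so that $\lambda=z$. Then $u+s\ge b(t+z^2)$, and hence
$$NQ(2u)\le NQ(u+s)\le e^{-z^2}.$$
Lemma 2 a), b) gives $P[X^*\le u]\to0$. Also $\log(u/\lambda)+\log(1/s)=z-6\log z$, so (3.1) holds again.

In both cases Lemma 3 gives the asserted success probability. It remains to count the omitted $N$.

Consider those with $T\le\log N<2T$, where $T$ is large. Put $\phi(x)=\min(\log b(x),6\log T)$ and $d=2\log^2T$. The function $\phi$ is nondecreasing and is at least $-C$ for $x\ge T/2$. If both (i) and (ii) fail at $N$, then
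$$\phi(x+d)-\phi(x-d)\ge\frac{\log^5T}{4T}\qquad\text{for }\log N\le x\le\log(N+1).$$
But
$$\int_T^{2T+1}\big(\phi(x+d)-\phi(x-d)\big)\,dx\le2d\,(6\log T+C)=O(\log^3T).$$
So the sum of $1/N$ over these omitted $N$ is $O(T/\log^2T)$. Summing over powers of two $T$ shows that $\mathcal N$ has logarithmic density one. $\square$

*Proof of Theorem 2 b):* We construct levels $u_n\to\infty$ with the following property. For each fixed $\lambda>1$, along $N=\lceil\lambda/Q(u_n)\rceil$,
$$\limsup_n\ \sup_M\big|P_N(M)-\min(1,Mh_N/N)\big|\le2/\lambda.\tag{6.1}$$
A diagonal choice with $\lambda\to\infty$ then proves the claim. The function $\psi=-\log Q$ is finite and continuous, and $\theta_0=\liminf_{x\to\infty}\psi(x)/x$ is positive.

Suppose first that $\theta_0=\infty$. For $\theta>0$ let $\Lambda(\theta)=\max_x(\theta x-\psi(x))$, and let $u=u(\theta)$ attain the maximum. Then (5.2) holds. The function $\Lambda$ is convex, with $\Lambda'=u$ almost everywhere. Since $\psi$ is finite, $\Lambda(\theta)/\theta\to\infty$. Hence $u\to\infty$, and $\psi(u)\le\theta u$ for large $\theta$.

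If for some $\epsilon>0$ we had $\psi(u)\le(\theta u)^{1-\epsilon}$ for all large $\theta$, then eventually $\Lambda\ge\theta u/2$ and
$$\frac{d}{d\theta}\log\frac{\Lambda(\theta)}{\theta}=\frac{\psi(u)}{\theta\Lambda(\theta)}\le2\theta^{-1-\epsilon}.$$
This would make $\Lambda(\theta)/\theta$ bounded. So there are $\theta_n\to\infty$ for which $u_n=u(\theta_n)$ satisfies $\log(\theta_nu_n)\sim\log\psi(u_n)$. Since $\psi(u_n)=\log N+O(1)$, Lemma 6 applies with $w\sim h_N$ and gives (6.1).

Suppose now that $\theta_0<\infty$. Choose $x_n\to\infty$ with $\psi(x_n)\sim\theta_0x_n$, and let $u=u_n$ maximize $2\theta_0x-\psi(x)$ over $x\le x_n$. Comparison with $x_n$ shows that $u\to\infty$ and $\psi(u)\le(\theta_0+o(1))u$. Thus $\theta_0u\sim\psi(u)\sim\log N$. By the definition of $\theta_0$,
$$\psi((1+\epsilon)u)-\psi(u)\ge(\epsilon\theta_0-o(1))u,$$
so (2.3) holds.

Lemmas 2 and 3 apply with $s=\infty$ and $D=\lfloor h_N-h_N^{2/3}\rfloor$. The choice of $u$ gives $Q(u-d)\le e^{2\theta_0d}Q(u)$ for $d\ge0$, so (4.2) holds with a constant $k$ and $H(y)=e^{\sigma y}$. Lemma 4 then applies with $l=\lceil h_N\rceil$ and $W=h_N+\sqrt{h_N}$. This gives (6.1). $\square$

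*Proof of Theorem 2 c):* Lemma 4 is unaffected by rescaling $\xi$, so we ignore the normalization of the variance. For $n\ge2$ choose $p_n>0$ so small that
$$p_n\le\exp(-(n!)^2),\qquad p_{n+1}\le p_n^2,\qquad\omega_N\ge n^3\ \text{ for all }N\ge1/p_n .$$
Let $\xi=V+J$ with independent summands. Here $V$ is uniform on $[-1,1]$, and $J$ takes each of the values $\pm n!$ with probability $p_n$ and is zero otherwise. Then $\xi$ has a density and $Ee^{\xi^2/4}<\infty$. Write $\xi_i=V_i+J_i$ accordingly.

Put $u=(1-n^{-1/2})\,n!$ and $\nu=\lceil-\log p_n/\alpha\rceil$. Let $F$ be the event that $|a^\nu X_{-\nu}|>1$, or that among $J_0,\dots,J_{1-\nu}$ two have modulus $n!$ or one has larger modulus. Then $P[F]=O(\nu^2p_n^2)$.

Outside $F$, the value $X_0$ is within $O((n-1)!)$ of zero or of a single term $\pm a^jn!$. So for large $n$, outside $F$, we have $X_0>u$ exactly when $J_0=n!$, and in that case $X_0=(1+o(1))u$. Hence $Q(u)\sim p_n$, and $Q((1+\epsilon)u)\le P[F]$ eventually.

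Fix $\lambda>1$ and let $N=\lceil\lambda/Q(u)\rceil$. The preceding bounds give (2.3). Since $X_{-1}$ is independent of $J_0$, they also give (4.1) with $k=1$. We can take $l=O(n\log n)$ and $W=n^2$ in Lemma 4. As $N\ge1/p_n$ for large $n$,
$$P_N(\lfloor N/\omega_N\rfloor)\le1/n+2/\lambda+o(1).$$
Since $\lambda$ is arbitrary, the lower limit over all $N$ is zero. $\square$

## References

[1] B. Hajek, "Locating the maximum of a simple random sequence by sequential search," *IEEE Trans. Inform. Theory*, vol. IT-33, no. 6, pp. 877–881, 1987.

[2] A. M. Odlyzko, "Search for the maximum of a random walk," *Random Structures Algorithms*, vol. 6, pp. 275–295, 1995.

[3] P. Chassaing, J.-F. Marckert, and M. Yor, "A stochastically quasi-optimal search algorithm for the maximum of the simple random walk," *Ann. Appl. Probab.*, vol. 13, pp. 1264–1295, 2003.

[4] J.-B. Grill, M. Valko, and R. Munos, "Optimistic optimization of a Brownian," in *Advances in Neural Information Processing Systems 31*, 2018.

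[5] H. Rootzén, "Extreme value theory for moving average processes," *Ann. Probab.*, vol. 14, pp. 612–652, 1986.

[6] C. Klüppelberg and A. Lindner, "Extreme value theory for moving average processes with light-tailed innovations," *Bernoulli*, vol. 11, pp. 381–410, 2005.

[7] R. A. Davis and S. I. Resnick, "Extremes of moving averages of random variables with finite endpoint," *Ann. Probab.*, vol. 19, pp. 312–328, 1991.

[8] W. K. Hayman, "The local growth of power series: A survey of the Wiman–Valiron method," *Canad. Math. Bull.*, vol. 17, pp. 317–358, 1974.

[9] A. Saumard and J. A. Wellner, "Log-concavity and strong log-concavity: A review," *Statist. Surveys*, vol. 8, pp. 45–114, 2014.

[10] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*. Berlin: Springer-Verlag, 1983.
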